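\documentclass[10pt, conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,url}

\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\EXP}{Exp}
\newcommand{\rnd}[1]{\langle #1 \rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{algo}{Algorithm}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short correctness proof for the reduced-cancellation
evaluation of the Airy $\Ai$ function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chevillard and Mezzarobba evaluate $\Ai(x)$ as a quotient $G(x)/F(x)$
of two series with nonnegative coefficients. Their main theorem states
that, for $x \ge 1/2$ and a target precision $p \ge 1$, their
floating-point algorithm for $G(x)$ has relative error at most
$3\cdot 2^{-p}$. Its proof combines a saddle point analysis, an interval
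computation of $47\,610$ coefficients, and a general theorem on Miller's
method. We give a proof that uses none of these. A crude growth bound
forces the ratios of consecutive normalized coefficients to lie between
$8$ and $9$, and the error analysis then reduces to a scalar
contraction. With the same algorithm, parameters and arithmetic
(rounding to nearest, unbounded exponents), we obtain the bound
$2^{-p}/4$.
\end{abstract}

A power series whose terms alternate in sign may have a sum far smaller
than its largest term, and most of the working precision is then lost
to cancellation. Gawronski, M\"uller and Reinhard~\cite{GMR} studied a
remedy: multiply the function by a suitable auxiliary series~$F$, sum
both $F$ and the modified series~$G$ so obtained, and divide.

For the Airy function on the positive real axis, Chevillard and
Mezzarobba~\cite{CM} found the pair
\begin{equation}\label{eq:FG}
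  F(z) = \Ai(jz)\Ai(j^{-1}z), \qquad G(z) = F(z)\Ai(z),
\end{equation}
where $j = e^{2\pi i/3}$. The series $F$ is easy to handle. The
coefficients of~$G$, however, form a minimal solution of a three-term
recurrence, and are computed backwards by Miller's method. The main
theorem of~\cite{CM} (Theorem~2 there) certifies the resulting
algorithm: given $x \ge 1/2$ and $p \ge 1$, it returns a number~$s$ with
\begin{equation}\label{eq:CM}
  |G(x) - s| \le 3\cdot 2^{-p}\, G(x).
\end{equation}

The proof in~\cite{CM}, the only one we know of, has three parts. The
coefficients are first estimated by the saddle point method with
explicit remainders, and their positivity and decay are deduced for
$n \ge 47\,610$, the earlier ones being checked in interval arithmetic.
Next, $G(x)$ is bounded on both sides, with a separate verification for
$1/2 \le x \le 3$. Finally, a theorem of Mattheij and van der
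Sluis~\cite{MvdS} is applied, which requires estimates on a second
solution of the recurrence and on several matrix norms.

In this article, we prove~\eqref{eq:CM}, with $1/4$ in place of~$3$, by
following a single quantity: the ratio $q_n$ of two consecutive
normalized coefficients. If $|q_n|$ were ever smaller than~$8$, the
recurrence would make $G$ grow faster than a product of three rotated
Airy functions can. It follows in a few lines that the coefficients are
positive and that $G$ agrees, term by term and within $4\%$, with a
multiple of the Bessel function~$I_0$. The ratios computed by Miller's
method obey the same recursion as the~$q_n$, up to roundoff, and this
recursion contracts by a factor~$7$. No machine computation is involved,
and no result of~\cite{CM} is assumed.

Working with ratios is an old idea. The link between minimal solutions
and continued fractions is due to Pincherle, and Gautschi~\cite{Gautschi}
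explains its relation to Miller's method, for which Olver~\cite{Olver64}
gave strict error bounds. Jones and Thron~\cite{JT} bound the roundoff in
the backward evaluation of a continued fraction by confining the
intermediate values to suitable regions; our Prop.~\ref{prop:miller} is
an argument of that kind. Inductions on ratios are also a common way of
proving positivity~\cite{KP,Kenison}. From~\cite{CM} we take the two
series, their recurrences and the algorithm, as well as the outline of
the truncation bound, the operation count for Horner's rule, and the
device of summing the errors through a rescaled value of~$G$. That paper
also observes that minimality stems from the growth of~$G$. Our
contribution is to show that a bound with an unspecified constant and a
non-optimal exponent already yields all the explicit inequalities needed.

Sec.~\ref{sec:rec} derives the recurrences, and Sec.~\ref{sec:G} the
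bounds on~$G$. After fixing the model of arithmetic in
Sec.~\ref{sec:model}, we state the algorithm and prove the theorem in
Sec.~\ref{sec:eval}. Sec.~\ref{sec:complete} returns to $F$ and~$\Ai$.

\section{The two series}\label{sec:rec}

We use the following classical facts. The function $\Ai$ is entire, real
on the real axis, and solves $y'' = zy$. Its expansion begins with
$A - Bz + O(z^3)$, where $A = 3^{-2/3}/\Gamma(\frac23)$ and
$B = 3^{-1/3}/\Gamma(\frac13)$. It satisfies~\cite[Eq.~9.2.12]{DLMF}
\begin{equation}\label{eq:conn}
  \Ai(z) + j\Ai(jz) + j^{-1}\Ai(j^{-1}z) = 0
\end{equation}
and, as $z \to \infty$, uniformly for
$|\arg z| \le 2\pi/3$~\cite[Eq.~9.7.5]{DLMF},
\begin{equation}\label{eq:asy}
  \Ai(z) \sim \frac{\exp(-\frac23 z^{3/2})}{2\sqrt{\pi}\,z^{1/4}}.
\end{equation}

Write $F(z) = \sum F_n z^n$. Since $G(jz) = G(z)$ and $G$ is real on the
real axis, we have $G(z) = \sum G_n z^{3n}$ with real~$G_n$. Set
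\[
  c_n = n!^2 G_n, \quad h_n = \frac{2}{(n+1)(n+2)}, \quad r_n = 9 + h_n.
\]
Thus $c_0 = 1/(9\,\Gamma(\frac23)^3) > 0$ and $9 < r_n \le 10$.

\begin{proposition}\label{prop:rec}
For all $n \ge 0$, we have $F_n > 0$ and
\begin{gather}
  (n+1)(n+2)(n+3)\,F_{n+3} = (4n+2)\,F_n, \label{eq:recF}\\
  c_n = 10\,c_{n+1} - r_n\,c_{n+2}. \label{eq:rec}
\end{gather}
\end{proposition}

\begin{IEEEproof}
The functions $\Ai(j^{\pm1}z)$ also solve $y'' = zy$. Given solutions
$y_1, \dots, y_m$, let $P_k$ be the coefficient of $T^k$ in
$\prod_i (y_i + Ty_i')$. The product rule gives
\[
  P_k' = (k+1)P_{k+1} + (m-k+1)\,zP_{k-1}.
\]
For $m = 2$ and $P_0 = F$, this yields $F''' = 4zF' + 2F$,
hence~\eqref{eq:recF}. The initial values $F_0 = A^2$, $F_1 = AB$,
$F_2 = B^2$ are positive, and so are all the~$F_n$.

For $m = 3$ and $P_0 = G$, we find successively $P_1 = G'$,
$2P_2 = G'' - 3zG$ and $6P_3 = G''' - 7zG' - 3G$. The last relation
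$P_3' = zP_2$ becomes
\[
  G^{(4)} - 10zG'' - 10G' + 9z^2G = 0.
\]
Extracting the coefficient of $z^{3n+2}$ and multiplying it by $n!^2/9$
gives~\eqref{eq:rec}, because
$r_n = \frac{(3n+4)(3n+5)}{(n+1)(n+2)}$.
\end{IEEEproof}

\section{Bounds on the modified series}\label{sec:G}

The behaviour of $\Ai$ at infinity enters the correctness proof only
through the following lemma.

\begin{lemma}\label{lem:growth}
We have $2^n c_n \to 0$ as $n \to \infty$.
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:asy}, $\Ai(z) = O(\exp(\frac23|z|^{3/2}))$ for
$|\arg z| \le 2\pi/3$, and~\eqref{eq:conn} extends this to the whole
plane. Moreover, $\Ai$ is bounded on the sector $|\arg z| \le \pi/3$,
which always contains one of $z$, $jz$, $j^{-1}z$. Therefore
$G(z) = O(\exp(\frac43|z|^{3/2}))$. Cauchy's inequality on the circle
$|z|^{3/2} = 3n/2$ gives $G_n = O((2e/(3n))^{2n})$, so that
$c_n = O(n\,(4/9)^n)$ by Stirling's formula.
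\end{IEEEproof}

The recurrence turns this qualitative statement into an explicit one,
valid from $n = 0$ on.

\begin{proposition}\label{prop:ratio}
The $c_n$ are positive, and the ratios $q_n = c_n/c_{n+1}$ satisfy
\[
  35/4 \le 9 - h_n/7 \le q_n \le 9, \qquad n \ge 0.
\]
\end{proposition}

\begin{IEEEproof}
By~\eqref{eq:rec}, we have $10|c_{n+2}| \ge 10|c_{n+1}| - |c_n|$. Hence,
for $0 < \lambda < 10$,
\[
  |c_n| < \lambda\,|c_{n+1}|
  \quad\Longrightarrow\quad
  |c_{n+1}| < \frac{10}{10-\lambda}\,|c_{n+2}|.
\]
The map $\lambda \mapsto 10/(10-\lambda)$ sends $8$ to~$5$, $5$ to~$2$,
and $2$ to $5/4 < 2$. If $|c_n| < 8|c_{n+1}|$ held for some~$n$, we would
thus have $|c_k| < 2|c_{k+1}|$ for all $k \ge n+2$. The sequence
$2^k|c_k|$ would be eventually increasing, contrary to
Lemma~\ref{lem:growth}. So
\begin{equation}\label{eq:eight}
  |c_{n+1}| \le |c_n|/8 \quad \text{for all } n \ge 0.
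\end{equation}
In particular, $|r_nc_{n+2}| \le \frac54|c_{n+1}|$, and~\eqref{eq:rec}
shows that $c_n$ and $c_{n+1}$ have the same sign (positive, negative or
zero). As $c_0 > 0$, all the $c_n$ are positive.

Now rewrite~\eqref{eq:rec} as
\[
  (9c_{k+1} - c_k) - (9c_{k+2} - c_{k+1}) = h_k\,c_{k+2}
\]
and sum over $k \ge n$. Using~\eqref{eq:eight} and $h_k \le h_n$, we get
\[
  0 \le 9c_{n+1} - c_n = \sum_{k \ge n} h_k\,c_{k+2}
    \le \frac{h_n}{7}\,c_{n+1}.
\]
It remains to divide by $c_{n+1}$ and to recall that $h_n \le 1$.
\end{IEEEproof}

\begin{corollary}\label{cor:g}
The sequence $g_n = 9^nc_n$ is nondecreasing, and
$g_m \le e^{1/(28(n+1))} g_n$ for $m \ge n$. In particular,
$c_0 \le g_n \le 1.04\,c_0$ for all~$n$.
\end{corollary}

\begin{IEEEproof}
We have $1 \le g_{k+1}/g_k = 9/q_k \le 1 + h_k/56$, while
$\sum_{k \ge n} h_k = 2/(n+1)$ and $e^{1/28} \le 28/27 < 1.04$.
\end{IEEEproof}

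\begin{notation}
For $x > 0$, we write $\zeta = \frac23 x^{3/2}$ and
\begin{equation}\label{eq:w}
  w_n = G_nx^{3n} = g_n\,\frac{(\zeta/2)^{2n}}{n!^2}.
\end{equation}
\end{notation}

Up to the nearly constant factor $g_n$, these are the terms of the Bessel
series~\cite[Eq.~10.25.2, 10.32.1]{DLMF}
\begin{equation}\label{eq:I0}
  I_0(\zeta) = \sum_{n \ge 0} \frac{(\zeta/2)^{2n}}{n!^2}
  = \frac1\pi \int_0^\pi e^{\zeta\cos\theta}\,\mathrm d\theta.
\end{equation}

\begin{lemma}\label{lem:G}
For $x \ge 1/2$ and $\lambda \ge 1$, we have
\begin{align}
  c_0\,e^{\zeta}x^{-3/4} &\le 5\,G(x), \label{eq:lower}\\
  \sum_{n \ge 0} \lambda^n w_n
    &\le 1.04\,e^{(\sqrt\lambda - 1)\zeta}\,G(x). \label{eq:scale}
\end{align}
\end{lemma}

\begin{IEEEproof}
Corollary~\ref{cor:g} gives $G(x) \ge c_0I_0(\zeta)$. In~\eqref{eq:I0},
keep only the range $0 \le \theta \le x^{-3/4} < \pi$. There
$\zeta\cos\theta \ge \zeta - \zeta\theta^2/2 \ge \zeta - 1/3$,
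and~\eqref{eq:lower} follows from $\pi e^{1/3} < 5$. The sum
in~\eqref{eq:scale} is at most $1.04\,c_0I_0(\sqrt\lambda\,\zeta)$, and
the integral in~\eqref{eq:I0} shows that
$I_0(\sqrt\lambda\,\zeta) \le e^{(\sqrt\lambda-1)\zeta}I_0(\zeta)$.
\end{IEEEproof}

Although we shall not need it, the saddle point estimate
of~\cite[Prop.~3]{CM}, whose relative error is $2.2\,n^{-1/4}$, can now
be recovered in a sharper form.

\begin{corollary}\label{cor:asy}
For all $n \ge 0$,
\[
  1 - \frac{1}{28(n+1)} \le 4\sqrt3\,\pi\,9^n\,n!^2\,G_n \le 1.
\]
\end{corollary}

\begin{IEEEproof}
By Corollary~\ref{cor:g}, $g_n$ has a limit~$L$, and
$e^{-1/(28(n+1))} \le g_n/L \le 1$. The quotient $G(x)/I_0(\zeta)$ is a
weighted mean of the~$g_n$ in which each individual weight tends to~$0$
as $x \to +\infty$, so it tends to~$L$. But
$G(x) \sim e^\zeta/(8\pi^{3/2}x^{3/4})$ by~\eqref{eq:asy}, and
$I_0(\zeta) \sim e^\zeta/\sqrt{2\pi\zeta}$~\cite[Eq.~10.30.4]{DLMF}.
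Hence $L = 1/(4\sqrt3\,\pi)$.
\end{IEEEproof}

\section{Roundoff errors}\label{sec:model}

As in~\cite{CM}, we work in binary floating-point arithmetic with
$t$~bits, rounding to nearest and unbounded exponents.

\begin{notation}
We put $\eps = 2^{-t}$, and $\EXP(y) = \lfloor \log_2 y \rfloor + 1$ for
$y > 0$. The rounding of $y$ is $\circ(y)$, and $\oplus$, $\ominus$,
$\otimes$, $\oslash$ are the rounded operations.
\end{notation}

\begin{notation}
Each occurrence of $\rnd k$ stands for a factor $e^\theta$ with
$|\theta| \le k\eps$.
\end{notation}

This logarithmic way of counting errors follows Olver~\cite{Olver78}. For
$y \ne 0$, both $\circ(y)/y$ and its inverse lie in $(0, 1+\eps]$, so
$\circ(y) = y\rnd1$. Counters add up under multiplication and division.
To return to relative errors, we use
\begin{equation}\label{eq:exp}
  |e^\theta - 1| \le 1.06\,|\theta| \qquad \text{for } |\theta| \le 0.1.
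\end{equation}

\section{Evaluation of the modified series}\label{sec:eval}

Here is Algorithm~1 of~\cite{CM}, with $\tau = 3/20$. We have indexed
the successive values of its variables, and left all operations and all
conditions on the parameters unchanged.

\begin{algo}\label{algo}
The input is a point $x \ge 1/2$ and an integer $p \ge 1$.
\begin{enumerate}
\item Choose $0 < \alpha \le 2/(e\zeta)$, $\beta \le \zeta\log_2 e$,
  $\gamma \ge 1/\log_2(1/\tau)$ and
  $\delta \ge (\tau^{-1/2} - 1)\,\zeta\log_2 e$.
\item Choose an integer $N \ge \max(1, \sqrt{3/10}\,x^{3/2} - 1)$ with
  \[
    \EXP((\alpha N)^{2N}) \ge p + 9 + \tfrac34\EXP(x) - \lfloor\beta\rfloor.
  \]
\item Choose an integer $R \ge \max(N, (p+2+\delta)\gamma)$.
\item Choose $t$ with $128(N+3)\eps \le 2^{-p}$ and
  $(R+2)\eps \le 2^{-9}$.
\item Set $u_{R+1} = 0$, $u_R = 1$ and, for $i = R-1, \dots, 0$,
  \[
    u_i = (10 \otimes u_{i+1}) \ominus (r_i \otimes u_{i+2}).
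  \]
\item Set $s_{N-1} = u_{N-1}$ and, for $i = N-2, \dots, 0$,
  \[
    s_i = u_i \oplus (x^3 \otimes s_{i+1} \oslash (i+1)^2).
  \]
\item Return $s = (s_0 \oslash u_0) \oslash \circ(9\,\Gamma(\frac23)^3)$.
\end{enumerate}
\end{algo}

The conventions are those of~\cite{CM}. The product by $r_i$ is made of
two multiplications, by $3i+4$ and $3i+5$, and two divisions, by $i+1$
and $i+2$. The division by $(i+1)^2$ is made of two divisions by $i+1$.
The factor $x^3$ is computed as
$\circ(x) \otimes \circ(x) \otimes \circ(x) = x^3\rnd5$. Step~4 ensures
that the integer operands are exactly representable and that
$\eps \le 2^{-10}$.

We bound in turn the truncation error and the error on the coefficients.

\begin{proposition}\label{prop:tail}
With $N$ as in Algorithm~\ref{algo}, we have
$\sum_{n \ge N} w_n \le \frac1{24}\,2^{-p}G(x)$.
\end{proposition}

\begin{IEEEproof}
For $n \ge N$, Step~2 gives $(n+1)^2 \ge \frac3{10}x^3$, so that
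$w_{n+1}/w_n = x^3/(q_n(n+1)^2) \le 1/2$. The tail is therefore at most
$2w_N$. From~\eqref{eq:w} and $N! \ge (N/e)^N$, we get
\[
  w_N \le 1.04\,c_0\Bigl(\frac{e\zeta}{2N}\Bigr)^{2N}
      \le 1.04\,c_0\,(\alpha N)^{-2N}.
\]
Since $2^{\EXP(y)-1} \le y < 2^{\EXP(y)}$, Step~2 also gives
$(\alpha N)^{2N} \ge 2^{p+8}x^{3/4}e^{-\zeta}$. By~\eqref{eq:lower}, we
conclude that $2w_N \le \frac{5.2}{128}\,2^{-p}G(x)$, and
$\frac{5.2}{128} < \frac1{24}$.
\end{IEEEproof}

The next statement accounts at once for the arbitrary starting values of
Miller's method and for its roundoff errors.

\begin{proposition}\label{prop:miller}
For $0 \le n \le R$, the value $u_n$ computed in Step~5 is positive and
satisfies
\[
  \Bigl|\log\frac{c_0\,u_n}{c_n\,u_0}\Bigr|
  \le \frac{7^{n-R}}{6} + 5n\eps.
\]
\end{proposition}

\begin{IEEEproof}
Step~5 computes $u_i = 10u_{i+1}\rnd2 - r_iu_{i+2}\rnd5$. Assume that
$u_{i+1} > 0$ and $0 \le u_{i+2} \le u_{i+1}/8$, as is the case for
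$i = R-1$. Then $\hat q_i = u_i/u_{i+1}$ satisfies
\begin{equation}\label{eq:qhat}
  \hat q_i = 10 - r_i\,\frac{u_{i+2}}{u_{i+1}} + e_i,
\end{equation}
where $|e_i| \le 1.06\,(10\cdot2 + \frac{10}8\cdot5)\,\eps \le 28\eps$
by~\eqref{eq:exp}. Hence $\hat q_i \ge \frac{35}4 - 28\eps \ge 8$, and the
assumption holds for the next index. By induction,
\eqref{eq:qhat} and $\hat q_i \ge 8$ hold for all $0 \le i < R$.

The exact ratios satisfy $q_i = 10 - r_i/q_{i+1}$ and $q_i \ge 35/4$.
Subtracting, and writing $D_i = |\hat q_i - q_i|$, we obtain
$D_{R-1} \le \frac87 + 28\eps$ and, for $i \le R-2$,
\[
  D_i \le \frac{10\,D_{i+1}}{q_{i+1}\,\hat q_{i+1}} + 28\eps
      \le \frac{D_{i+1}}{7} + 28\eps.
\]
It follows by induction that $D_i \le 8\,(7^{i-R} + 5\eps)$. As $q_i$ and
$\hat q_i$ are both at least~$8$, we deduce
$|\log(q_i/\hat q_i)| \le 7^{i-R} + 5\eps$. Summing over $i < n$ gives
the result, because
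$c_0u_n/(c_nu_0) = \prod_{i<n} q_i/\hat q_i$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
For all $x \ge 1/2$ and $p \ge 1$, and for any choice of parameters
allowed by Steps 1 to~4, the output of Algorithm~\ref{algo} satisfies
\[
  |G(x) - s| \le \tfrac14\,2^{-p}\,G(x).
\]
In particular, \eqref{eq:CM} holds.
\end{theorem}

\begin{IEEEproof}
Step~6 computes
\[
  s_i = \Bigl(u_i + \frac{x^3s_{i+1}}{(i+1)^2}\rnd8\Bigr)\rnd1,
\]
whence $s_0 = \sum_{n<N} u_nx^{3n}\,n!^{-2}\rnd{9n+1}$. Step~7 multiplies
this sum by $(c_0/u_0)\rnd3$. By Prop.~\ref{prop:miller}, we can thus
write $s = \sum_{n<N} w_ne^{\theta_n}$ with
\[
  |\theta_n| \le (14n+4)\,\eps + \frac{7^{n-R}}6
             \le \frac7{64}\,2^{-p} + \frac{\tau^{R-n}}6.
\]
Here we used $n < N \le R$, Step~4 and $1/7 < \tau$. The right-hand side
is at most $\frac7{128} + \frac1{40} < 0.1$, so~\eqref{eq:exp} applies
to~$\theta_n$.

Steps 1 and~3 give
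$\tau^R \le 2^{-p-2}\exp(-(\tau^{-1/2}-1)\zeta)$. Hence,
by~\eqref{eq:scale} with $\lambda = 1/\tau$,
\[
  \sum_{n \ge 0} \tau^{R-n}w_n \le \frac{1.04}4\,2^{-p}G(x).
\]
Since the $w_n$ are positive, we obtain
\begin{align*}
  \Bigl|s - \sum_{n<N} w_n\Bigr|
  &\le 1.06\,\Bigl(\frac7{64} + \frac{1.04}{24}\Bigr)\,2^{-p}G(x)\\
  &\le \tfrac16\,2^{-p}G(x).
\end{align*}
Adding the bound of Prop.~\ref{prop:tail} completes the proof, as
$\frac16 + \frac1{24} < \frac14$.
\end{IEEEproof}

\section{Complete algorithm}\label{sec:complete}

To pass from $G(x)$ to $\Ai(x)$, any certified evaluation of $F(x)$ will
do. One with an adaptive stopping rule is sketched in~\cite{CM}. For
completeness, we analyze a cruder variant in which the number of terms is
fixed in advance.

Let $x \ge 1/2$, $\eta = 2^{-p-2}$, $m = \lceil 3x^{3/2} \rceil$ and
$K = m + 3(p+2) \ge 11$. By~\eqref{eq:recF}, the terms $v_n = F_nx^n$
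satisfy $v_{n+3}/v_n \le 4x^3/n^2 < 1/2$ for $n \ge m$. Therefore
\[
  \sum_{n \ge K} v_n \le \eta\sum_{n \ge m} v_n \le \eta\,F(x).
\]
Take a working precision with $5K\eps \le \eta$. Compute $v_0, v_1, v_2$
from $\circ(F_0), \circ(F_1), \circ(F_2)$ and $\circ(x)$, at a cost of at
most $\rnd5$ each. Obtain the other terms from~\eqref{eq:recF}, at a cost
of $\rnd{10}$ per step, and add up the first $K$ of them. No counter
exceeds $5 + 10K/3 + K \le 5K$, so the result $\widehat F$ satisfies
\[
  (1-\eta)\,e^{-\eta} \le \widehat F/F(x) \le e^{\eta}.
\]

\begin{corollary}
For $x \ge 1/2$ and $p \ge 1$, the quotient $s/\widehat F$, rounded to
$p+2$ bits, approximates $\Ai(x)$ with relative error at most $2^{1-p}$.
\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{thm:main}, its ratio to $\Ai(x) = G(x)/F(x)$ is at least
$(1-\eta)e^{-2\eta} \ge 1 - 3\eta$, and at most
$e^{3\eta}/(1-\eta) \le 1/(1-4\eta)$. The latter is at most $1 + 8\eta$
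since $\eta \le 1/8$.
\end{IEEEproof}

\section{Outlook}

Chevillard and Mezzarobba ask how far their construction can be made
systematic. The proof above isolates what had to be known about the
modified series in this example.

(i)~\emph{A growth bound that excludes the dominant solutions.} The true
exponent of $G$ is $\frac23|z|^{3/2}$, but $\frac43|z|^{3/2}$ was enough,
and the implied constant played no role. Nor did the value of~$G_1$.

(ii)~\emph{An interval on which the backward recursion for the ratios
contracts.} It governs both the exact coefficients and the computed ones.

(iii)~\emph{A summable deviation from constant coefficients.} The
convergence of $\sum h_n$ is what allowed the comparison with~$I_0$.

These properties can be examined for other three-term recurrences. We
have not considered recurrences of higher order, where a single ratio no
longer describes a solution up to scale.

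\end{document}
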